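# Minimax estimation of the projected mean difference under spiked covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two $p$-variate normal samples with $n$ residual degrees of freedom share a covariance matrix. It has noise variance at most one and at most $r$ spikes, all in a known interval $[\lambda,\kappa\lambda]$ with $\kappa>1$ fixed. We determine how weak the spikes can be if one is to estimate the share of the squared mean difference that is orthogonal to the principal space. For fixed $r$ and $h=\lambda\sqrt{n/p}\to0$, the minimax rate is $\min\{1,\varepsilon h^{-2r}\}$, where $\varepsilon$ is an explicit noise level. For example, let both sample sizes be of order $p$, let the means be at least a unit distance apart, and let $\lambda\to0$. Then consistent estimation is possible if and only if $\lambda p^{1/(4r)}\to\infty$, far below the threshold of principal component analysis. For still weaker spikes, the limiting minimax risk is a step function, and we give its exact value between the jumps. The lower bounds come from coupling two bidiagonalizations of the data. The same coupling yields exact limiting minimax risks for the squared Mahalanobis distance, for balanced samples of sublinear size with bounded mean difference and well-conditioned covariance.

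*Keywords:* high dimension, minimax lower bound, moment matching, principal space, spiked covariance

## 1. Introduction

Let $X_{k1},\dots,X_{kn_k}$, $k=1,2$, be two independent samples from $N_p(\mu_k,\Sigma)$, and let $n=n_1+n_2-2$. The covariance matrix is spiked, $\Sigma=V\Lambda V^T+\sigma^2I_p$, where $V$ has orthonormal columns and $\Lambda$ is diagonal and positive. The columns of $\tilde V$ form an orthonormal basis of the complement of the principal space $\mathrm{col}(V)$. We study the estimation of

$$\rho=\frac{\|\tilde V^T(\mu_1-\mu_2)\|^2}{\|\mu_1-\mu_2\|^2}.\tag{1}$$

The tests of Bai and Saranadasa (1996) and Chen and Qin (2010) estimate the denominator of (1). In their manuscript *High-dimensional two-sample test under spiked covariance*, Wang and Xu estimate the numerator by

$$\|\hat{\tilde V}^T(\bar X_1-\bar X_2)\|^2-\frac1{n_1}\mathrm{tr}(\hat{\tilde V}^TS_1\hat{\tilde V})-\frac1{n_2}\mathrm{tr}(\hat{\tilde V}^TS_2\hat{\tilde V}).$$

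Here $S_1,S_2$ are the sample covariance matrices and $\hat{\tilde V}$ comes from principal component analysis (PCA). They prove asymptotic normality under local alternatives when $p=o(n^2)$ and a fixed number of spikes lie in $[\lambda,\kappa\lambda]$, with $\lambda\asymp p^\beta$ and $\beta\ge1/2$. Their comparison with the Chen–Qin test rests on the condition $\rho\approx1$, their equation (9), which they support by a prior distribution on the means. We ask when $\rho$ can instead be learned from the data, and how far $\beta$ can be lowered for that purpose.

The testing problem has been developed by Wang and Xu (2018) and Aoshima and Yata (2018). Wang (2026) attains the known-covariance local power against orthogonal shifts without assuming $p=o(n^2)$. For a known vector, Mestre (2008) and Hachem et al. (2013) consistently estimate the squared projection on a population eigenspace under spectral separation conditions. With finitely many spikes and $\sigma=1$, separation requires the spikes to exceed the threshold $\sqrt{p/n}$ of Baik et al. (2005) and Paul (2007).

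Some information survives below this threshold; see Onatski et al. (2013), Bloemendal et al. (2016) and, for the overlaps of sample eigenvectors with a fixed vector, Xi et al. (2020). Hong et al. (2026) estimate quadratic forms of $\Sigma^{-1}$ when $p>n$. Closest in method is the work of Kong and Valiant (2018) on the residual variance in linear regression. They combine unbiased moment estimates with polynomial approximation. For well-conditioned designs they show that accuracy $\delta$ costs about $p^{1-1/\log(1/\delta)}$ observations, with a corresponding lower bound. Their theorems do not give the limiting risk or the effect of a rank constraint.

We consider spikes of smaller order than $\sqrt{p/n}$. In this range we identify which moments of the spectral measure of the mean difference the data reveal. If exactly $K\le2r-1$ moments are revealed, the minimax risk for $\rho$ converges to an explicit positive constant. For fixed $r$, the risk tends to zero once $2r$ moments are revealed, and we find its order. For fixed $r$ we also obtain a necessary and sufficient condition for consistent estimation at every spike strength, with no relation between $n$ and $p$.

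Section 2 fixes the model, and Section 3 constructs the estimators. Section 4 states the minimax results. Section 5 treats the Mahalanobis distance and unequal covariance matrices, and Section 6 lists what remains open. The proofs are collected in the Appendix.

## 2. Model and assumptions

Put $\tau=1/n_1+1/n_2$, $\theta=\tau^{-1/2}(\mu_1-\mu_2)$ and $A=V\Lambda V^T$.

**Assumption 1.** *Both $n$ and $p$ tend to infinity, and $\kappa>1$ is fixed. The positive numbers $\lambda,L$ and the integer $r$ may vary, subject to $1\le r\le n$ and $r/p\to0$.*

**Assumption 2.** *The parameter belongs to the set $\Theta$ on which $\|\theta\|^2\ge L$, $0<\sigma^2\le1$, $\mathrm{rank}(A)\le r$, and every nonzero eigenvalue of $A$ lies in $[\lambda,\kappa\lambda]$.*

The samples need not be balanced. The minimax risk is

$$\mathcal R=\inf_{\hat\rho}\sup_\Theta\mathrm E|\hat\rho-\rho|,$$

where the infimum is over all estimators. It is governed by

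$$h=\lambda\sqrt{\frac np},\qquad \varepsilon=\frac{\sqrt p}{L}+\frac{1+\lambda}{\sqrt p}.\tag{2}$$

Thus $h$ is the spike size in units of the PCA threshold.

Let $Y=\tau^{-1/2}(\bar X_1-\bar X_2)\sim N_p(\theta,\Sigma)$. Orthonormal contrasts within the samples give independent vectors $W_1,\dots,W_n\sim N_p(0,\Sigma)$, which are also independent of $Y$.

## 3. Methodology

### 3.1. Motivation

Let $\nu$ be the probability measure that gives each eigenvalue of $A/\lambda$ the squared length of the projection of $\theta/\|\theta\|$ on its eigenspace. Its moments are

$$m_k=\int x^k\,d\nu(x)=\frac{\theta^TA^k\theta}{\lambda^k\|\theta\|^2}.\tag{3}$$

Let $\mathcal M_r$ be the set of probability measures supported on $0$ and at most $r$ points of $[1,\kappa]$. Under Assumption 2, $\nu\in\mathcal M_r$ and $\rho=\nu(\{0\})$.

The moments can be estimated without estimating any eigenvector. When $h\le1$, the error for $m_k$ will be of order $\varepsilon h^{-k}$, so each further moment costs a factor $1/h$. A measure in $\mathcal M_r$ has $2r$ free parameters, which suggests that $2r$ moments are needed to identify $\rho$. With fewer moments, one can still approximate the indicator of $\{0\}$ by a polynomial on $\{0\}\cup[1,\kappa]$.

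### 3.2. New estimators

Fix an integer $K\ge1$. The vectors $Y_\pm=Y\pm W_n$ are independent $N_p(\theta,2\Sigma)$. From $W_1,\dots,W_{n-1}$ form $K+1$ disjoint blocks of size $N=\lfloor(n-1)/(K+1)\rfloor$. Let $S_{(0)},\dots,S_{(K)}$ be the block averages of $W_iW_i^T$. Define $\hat\sigma^2=\mathrm{tr}S_{(0)}/p$, $\hat M_0=Y_+^TY_-$ and

$$\hat M_k=Y_+^T(S_{(k)}-\hat\sigma^2I_p)\cdots(S_{(1)}-\hat\sigma^2I_p)Y_-,\qquad \hat m_k=\frac{\hat M_k}{\lambda^k\hat M_0}.\tag{4}$$

Let $\mathcal T_K$ be the Chebyshev polynomial of degree $K$, let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and put

$$c_K=\frac1{1+\mathcal T_K\big(\frac{\kappa+1}{\kappa-1}\big)}=\frac{2q^K}{(1+q^K)^2},\qquad P_K(x)=c_K\mathcal T_K\Big(\frac{\kappa+1-2x}{\kappa-1}\Big).\tag{5}$$

The first estimator, $\hat\rho_K$, replaces each $x^k$ in $P_K(x)$ by $\hat m_k$ and truncates the result to $[0,1]$. We set $\hat\rho_0=c_0=1/2$.

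The second estimator is for fixed $r$. Take $K=2r$, choose a measurable minimizer

$$\hat\nu\in\arg\min_{\nu'\in\mathcal M_r}\ \max_{1\le k\le2r}\Big|\hat m_k-\int x^kd\nu'\Big|,$$

and set $\tilde\rho=\hat\nu(\{0\})$.

**Remark 1.** The first construction follows the approach of Kong and Valiant (2018). The projection on a moment space in the second is the denoised method of moments of Wu and Yang (2020). Both estimators use $\lambda$ and $\kappa$, and neither uses $\sigma^2$.

## 4. Theoretical results

We begin with the accuracy of the estimated moments.

**Proposition 1.** *Under Assumptions 1 and 2, for fixed $K\ge1$ and all large $n$,*

$$\sup_\Theta\mathrm E\min\Big\{1,\max_{k\le K}|\hat m_k-m_k|\Big\}\le C\Big\{\frac rp+(1+h^{-K})\eta\Big\},$$

*where $C$ depends only on $K$ and $\kappa$, and*

$$\eta^2=\frac{1+\lambda}L+\frac{p+r\lambda^2}{L^2}+\frac{(1+\lambda)^2}{p+n\lambda^2}.$$

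*If $h\le1$, then $\eta^2\le2\varepsilon^2$.*

The next theorem is a converse, and it is the main step of the paper. Let $P_{\theta,A}$ be the law of the two samples when $\sigma^2=1$ and $n_1\mu_1+n_2\mu_2=0$. Let $\bar P_{\theta,A}$ be the average of $P_{O\theta,OAO^T}$ over a Haar distributed orthogonal matrix $O$. Such rotations leave $\nu$ unchanged. We write $\mathrm{TV}$ for total variation distance.

**Theorem 1.** *Suppose that $n,p\to\infty$, $h\to0$ and $\kappa>1$ is fixed. Let $\|\theta\|^2=\|\theta'\|^2=L$. Let $A,A'$ be positive semidefinite, of bounded rank, and of operator norm at most $\kappa\lambda$. Define $m_k,m_k'$ by (3). If $\max(m_1,m_1')$ is bounded away from zero and*

$$\sum_{k\ge1}(32h)^k|m_k-m_k'|=o(\varepsilon),\tag{6}$$

*then $\mathrm{TV}(\bar P_{\theta,A},\bar P_{\theta',A'})\to0$.*

**Remark 2.** Both mixtures may be far from pure noise, so they have to be compared with each other directly. We use the bidiagonal reduction of Gaussian matrices (Silverstein, 1985; Dumitriu and Edelman, 2002), started from the observed mean difference. The new point is that two such reductions can be coupled so that the generating functions of their moments move closer at every round, up to small errors.

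Passing from matched moments to a minimax bound is the method of Lepski et al. (1999) and Cai and Low (2011). Here it gives the exact constant.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and $h\to0$. Fix an integer $K\ge0$.*

*(a) If $K=0$ or $\varepsilon=o(h^K)$, then $\limsup\sup_\Theta\mathrm E|\hat\rho_K-\rho|\le c_K$.*

*(b) If $K\le2r-1$ and $h^{K+1}=o(\varepsilon)$, then $\liminf\mathcal R\ge c_K$.*

*When both sets of conditions hold,*

$$\mathcal R\to\frac{2q^K}{(1+q^K)^2}.$$

For fixed $r$, this sequence of positive limits stops at $K=2r-1$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, $r$ is fixed and $h\to0$. Then*

$$\mathcal R\asymp\min\Big\{1,\ \Big(\frac{\sqrt p}L+\frac{1+\lambda}{\sqrt p}\Big)\Big(\frac p{n\lambda^2}\Big)^r\Big\}=\min\{1,\varepsilon h^{-2r}\},$$

*and $\tilde\rho$ attains this rate.*

For consistency alone, the restriction on $h$ can be removed.

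**Theorem 4.** *Under Assumptions 1 and 2 with $r$ fixed, $\mathcal R\to0$ if and only if*

$$\frac{\sqrt p+\lambda}L\to0\qquad\text{and}\qquad\varepsilon h^{-2r}\to0.\tag{7}$$

**Remark 3.** Let $n_1\asymp n_2\asymp p$, $\lambda=p^\beta$ and $L=1/\tau$, so that the means are at least a unit distance apart. For fixed $r$, consistent estimation is possible exactly when $-1/(4r)<\beta<1$. The PCA threshold is at $\beta=0$, and Wang and Xu assume $\beta\ge1/2$. For $1\le K\le2r-1$ and $-1/(2K)<\beta<-1/(2K+2)$, the minimax risk tends to $c_K$. Table 1 gives an example.

Table 1: Limiting minimax risk in Remark 3 for $r=2$ and $\kappa=4$

| $\beta$ | $(-\infty,-\frac12)$ | $(-\frac12,-\frac14)$ | $(-\frac14,-\frac16)$ | $(-\frac16,-\frac18)$ | $(-\frac18,1)$ |
|---|---|---|---|---|---|
| $\lim\mathcal R$ | $1/2$ | $3/8$ | $9/50$ | $27/392$ | $0$ |

**Remark 4.** Let $r\to\infty$ and $h\to0$ under Assumptions 1 and 2. Since $c_K>0$ and $c_K\to0$, Theorem 2 applied along subsequences shows that $\mathcal R\to0$ if and only if $\varepsilon=o(h^K)$ for every $K$. As $\varepsilon\ge p^{-1/2}$, a polynomial gain over the PCA threshold is impossible in this case.

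## 5. Mahalanobis distance and unequal variance

Theorem 1 applies to other functionals of $\nu$. Consider $\Delta=(\mu_1-\mu_2)^T\Sigma^{-1}(\mu_1-\mu_2)$, which determines the power of the likelihood ratio test with known covariance. The next result has no rank constraint.

**Theorem 5.** *Fix $\kappa>1$ and an integer $K\ge0$. Suppose that $p\to\infty$, $n_1\asymp n_2$, and*

$$n/p^{(K+1)/(K+2)}\to\infty,\qquad n/p^{(K+2)/(K+3)}\to0.$$

*Then*

$$\inf_{\hat\Delta}\ \sup_{\|\mu_1-\mu_2\|\le1,\ I_p\preceq\Sigma\preceq\kappa I_p}\mathrm E|\hat\Delta-\Delta|\ \to\ \frac{\kappa-1}{2\kappa}\,q^K.$$

*The limit is the same if $\Sigma-I_p$ is required to have rank at most $K+2$.*

Thus, in the two-sample problem, the trade-off found by Kong and Valiant (2018) for regression has exact exponents and constants. A bounded number of spikes already produces the worst case.

When $\Sigma_1\ne\Sigma_2$, Wang and Xu project on the complement of the sum of the two principal spaces. The corresponding ratio cannot be estimated uniformly, however strong the spikes are.

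**Proposition 2.** *Let $\|\theta\|^2\ge L$, and let each of $\Sigma_1,\Sigma_2$ satisfy the covariance conditions in Assumption 2. Define $\rho$ by (1), with $\tilde V$ spanning the orthogonal complement of $\mathrm{col}(V_1)+\mathrm{col}(V_2)$. For all $n_1,n_2,r\ge1$, $p\ge2$ and $\lambda,L>0$, the minimax risk is $1/2$.*

## 6. Concluding remarks

For a common spiked covariance matrix with a fixed number of spikes of comparable size, Theorem 4 gives the exact range in which $\rho$ can be estimated consistently. When the mean difference is large enough, this range extends below the PCA threshold, by an amount that depends on the number of spikes.

We have not found the limiting risk at the jumps, where $\varepsilon\asymp h^K$, or the minimax rate when $h$ stays away from zero. Adaptation to an unknown $\lambda$, spikes of different orders, and non-normal data are also not covered.

## Appendix

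For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. A prime marks a second parameter and never a derivative. We use the standard two-point bound: if a functional is constant under each of two priors, the two values differ by $\delta$, and the mixtures are $P$ and $P'$, then its minimax absolute risk is at least

$$\frac\delta2\{1-\mathrm{TV}(P,P')\}.\tag{8}$$

### A.1. Two reductions and their couplings

In this subsection $\sigma^2=1$ and $h\to0$. Every matrix denoted by $A$ is positive semidefinite, with rank at most a fixed $r_0$ and $\|A\|\le\kappa\lambda$. Constants $C$ depend only on $r_0$ and $\kappa$. The dimension $d$ and the number of columns $l$ satisfy $3p/4\le d\le p$ and $n/2\le l\le2n$.

Put

$$\gamma=32\sqrt{n/p},\qquad G_{\theta,A}(z)=\theta^T(I-zA)^{-1}\theta,\qquad \|f\|_\gamma=\max_{z\in\mathbb C,\,|z|\le\gamma}|f(z)|.$$

We go far enough along the sequence that $p\ge16$ and $\gamma\kappa\lambda=32\kappa h\le1/10$.

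Let $Y\sim N_d(\theta,I+A)$, and let $W$ be an independent $d\times l$ matrix with independent $N_d(0,I+A)$ columns. Define two laws:

- $Q_{l,d}(\theta,A)$ is the law of $(OY,OW)$, where $O$ is an independent Haar orthogonal matrix.
- For a unit vector $u$, $D_{l,d}(u,A)$ is the law of $OW$, where $O$ is independent and uniform among the orthogonal matrices with $Ou=e_1$.

Each law can be generated from the other.

*Length step.* Draw $Y$ and record $\|Y\|$. Given $Y$, draw $W^*\sim D_{l,d}(Y/\|Y\|,A)$. An independent Haar rotation of $(\|Y\|e_1,W^*)$ then has law $Q_{l,d}(\theta,A)$.

*Row step.* Rotate $(u,A)$ so that $u=e_1$, which does not change $D_{l,d}(u,A)$, and write

$$A=\begin{pmatrix}a&b^T\\ b&B\end{pmatrix},\qquad a=u^TAu.$$

Draw and record the first row $w^T$ of $W$, so that $w\sim N_l(0,(1+a)I)$. Put

$$\theta^\dagger=\frac{\|w\|\,b}{1+a},\qquad A^\dagger=B-\frac{bb^T}{1+a}.\tag{9}$$

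Given $w$, the lower block of $W$ has mean $bw^T/(1+a)$ and independent columns with covariance $I+A^\dagger$. Let $O_w$ be an orthogonal matrix, depending only on $w$, whose first column is $w/\|w\|$. Draw $Z\sim Q_{l-1,d-1}(\theta^\dagger,A^\dagger)$. Stacking $w^T$ above $ZO_w^T$ gives a matrix with law $D_{l,d}(u,A)$.

The matrix $A^\dagger$ is a Schur complement of $A+e_1e_1^T$, so $0\preceq A^\dagger\preceq B$. It therefore inherits the bounds on rank and norm. In both steps, the output is obtained from the record and the subsequent draw by a rule that involves no parameter.

The first lemma will end the recursion.

**Lemma 1.** *If $(\theta,A)$ is random and $\mathrm E\|\theta\|^2=o(\sqrt p)$, then $\mathrm E\,\mathrm{TV}\{Q_{l,d}(\theta,A),Q_{l,d}(0,0)\}\to0$.*

*Proof.* Let $y=\theta+A^{1/2}f$ and $M=A^{1/2}F$, where the vector $f$ and the $d\times l$ matrix $F$ are independent and standard normal. Then $Q_{l,d}(\theta,A)$ is the mixture over $(y,M)$ of the laws of $(Oy,OMO_1)+Z$. Here $O,O_1$ are Haar, $Z$ is standard normal, and all three are independent.

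Given $(y,M)$, the second moment of the likelihood ratio with respect to $Q_{l,d}(0,0)$ is

$$\mathrm E\exp\{y^TOy+\mathrm{tr}(M^TOMO_1)\}.\tag{10}$$

Let $\xi_d$ and $\xi_l$ be the first coordinates of independent uniform unit vectors in $\mathbb R^d$ and $\mathbb R^l$. We use $\mathrm Ee^{s\xi_d}\le e^{s^2/(2d)}$. Averaging the same bound for $\xi_l$ over a normal $s$ gives $\mathrm Ee^{s\xi_l^2}\le(1-2s/l)^{-1/2}$ for $0\le s<l/2$.

Let $t_i$ be the singular values of $M$, and let $t=\sum_it_i$. The trace in (10) is a sum over $i,j$ of $t_it_j$ times a variable distributed as $\xi_d\xi_l$. By the Cauchy–Schwarz inequality and convexity, (10) is at most

$$\big(\mathrm Ee^{2\|y\|^2\xi_d}\big)^{1/2}\big(\mathrm Ee^{2t^2\xi_d\xi_l}\big)^{1/2}\le e^{\|y\|^4/d}\Big(1-\frac{4t^4}{ld}\Big)^{-1/4}$$

whenever $4t^4<ld$.

Now $\mathrm E\|y\|^2\le\mathrm E\|\theta\|^2+r_0\kappa\lambda=o(\sqrt p)$, and $\mathrm Et^2\le r_0\mathrm E\|M\|_F^2\le Cn\lambda=o(\sqrt{np})$. Hence (10) tends to one in probability. The lemma follows because total variation is convex and bounded. □

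**Lemma 2.** *Let $G=G_{\theta,A}$, $G'=G_{\theta',A'}$ and*

$$\Xi=\{(1+\lambda)(\|\theta\|^2+\|\theta'\|^2)\}^{1/2}+1+\lambda.$$

*Write $u=Y/\|Y\|$ and $g=G_{u,A}$, and likewise with primes. The two length steps can be coupled so that $\mathcal E=\{\|Y\|=\|Y'\|\}$ satisfies*

$$\Pr(\mathcal E^c)\le\frac{C(\|G-G'\|_\gamma+\Xi)}{\sqrt p},\qquad \mathrm E\big[\|g-g'\|_\gamma;\mathcal E\big]\le\frac{4\|G-G'\|_\gamma+C\Xi}p.$$

*Moreover, $\mathrm E\,u^TAu\le C\lambda(\|\theta\|^2+1+\lambda)/p$.*

*Proof.* The density ratio of $\chi^2_{k+2}$ to $\chi^2_k$ is $x/k$, so their total variation distance is at most $(2k)^{-1/2}$. The noncentral law $\chi_d^2(s)$ is a mixture of the laws $\chi^2_{d+2j}$, with $j$ Poisson of mean $s/2$. Coupling the Poisson variables monotonically gives

$$\mathrm{TV}\{\chi_d^2(s),\chi_d^2(s')\}\le|s-s'|/\sqrt{8d}.$$

The law of $\|Y\|^2$ is the mixture of $\chi_d^2(\|\theta+A^{1/2}f\|^2)$ over a standard normal $f$. Also $G(0)=\|\theta\|^2$ and

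$$\mathrm E\big|\|\theta+A^{1/2}f\|^2-\|\theta\|^2\big|\le2\sqrt{\kappa\lambda}\,\|\theta\|+r_0\kappa\lambda\le C\Xi.$$

Couple the two lengths maximally, and then draw each vector conditionally on its length. This gives the first bound.

The mixture representation also shows that $\|Y\|^2$ is stochastically larger than $\chi_d^2$. Hence

$$(\mathrm E\|Y\|^{-4})^{1/2}\le1/(d-4)\le2/p.\tag{11}$$

Let $\Pi$ project on the range of $A$, and put $F(z)=zA(I-zA)^{-1}$. Then $F=\Pi F\Pi$, and $\|F(z)\|\le1/9$ for $|z|\le\gamma$. We have

$$g(z)=1+\frac{Y^TF(z)Y}{\|Y\|^2},\qquad \theta^TF(z)\theta=G(z)-G(0).$$

Uniformly on the disc,

$$|Y^TF(z)Y-\theta^TF(z)\theta|\le U:=2\|\theta\|\,\|\Pi(Y-\theta)\|+\|\Pi(Y-\theta)\|^2.$$

Since $\Pi$ has rank at most $r_0$, $(\mathrm EU^2)^{1/2}\le C\Xi$. On $\mathcal E$,

$$\|g-g'\|_\gamma\le\frac{2\|G-G'\|_\gamma+U+U'}{\|Y\|^2}.$$

The second bound now follows from (11) and the Cauchy–Schwarz inequality. The last follows in the same way from $u^TAu\le\kappa\lambda\|\Pi Y\|^2/\|Y\|^2$. □

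**Lemma 3.** *For unit vectors $u,u'$, let $g=G_{u,A}$, $a=u^TAu$ and $G^\dagger=G_{\theta^\dagger,A^\dagger}$, and likewise with primes. Put*

$$\delta=\frac{\|g-g'\|_\gamma}{1+\max(a,a')}.$$

*The two row steps can be coupled so that*

$$\Pr(w\ne w')\le\sqrt p\,\delta,\qquad \mathrm E\big[\|G^\dagger-G'^\dagger\|_\gamma;w=w'\big]\le\frac{p\,\delta}{16}.$$

*Moreover, $\mathrm E\|\theta^\dagger\|^2\le2n\kappa\lambda\,a/(1+a)$.*

*Proof.* Since $\|b\|^2\le u^TA^2u\le\kappa\lambda a$, the last bound follows from (9).

Let $x=\{1+\min(a,a')\}/\{1+\max(a,a')\}$. The squared Hellinger affinity of the laws of $w$ and $w'$ is $\{2\sqrt x/(1+x)\}^l$. Their squared total variation distance is therefore at most

$$1-\Big(\frac{2\sqrt x}{1+x}\Big)^l\le l(1-x)^2.$$

The coefficient of $z$ in $g$ is $a$, so Cauchy's estimate gives $|a-a'|\le\|g-g'\|_\gamma/\gamma$. A maximal coupling thus has $\Pr(w\ne w')\le\sqrt l\,\delta/\gamma\le\sqrt p\,\delta$.

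For the remaining bound, put $\psi(z)=b^T(I-zB)^{-1}b$ and $\phi(z)=a+z\psi(z)$. Block inversion gives $g=1/(1-z\phi)$. The Sherman–Morrison formula gives

$$G^\dagger(z)=\frac{\|w\|^2\psi(z)}{(1+a)\{1+\phi(z)\}}=\frac{\|w\|^2}z\Big\{\frac1{1+\phi(0)}-\frac1{1+\phi(z)}\Big\}.\tag{12}$$

On the disc, $|z\psi|\le a/9$ and $|g-1|\le1/9$. In particular $|1+\phi|\ge(1+a)/2$ and $|g|\ge1/2$.

Since $\phi-\phi'=(g-g')/(zgg')$, the maximum principle yields $\|\phi-\phi'\|_\gamma\le4\|g-g'\|_\gamma/\gamma$. Hence

$$\Big\|\frac1{1+\phi}-\frac1{1+\phi'}\Big\|_\gamma\le\frac{16\|g-g'\|_\gamma}{\gamma(1+a)(1+a')}.$$

On $\{w=w'\}$, (12) and the maximum principle give

$$\|G^\dagger-G'^\dagger\|_\gamma\le\frac{32\|w\|^2\,\|g-g'\|_\gamma}{\gamma^2(1+a)(1+a')}.$$

Finally, $\mathrm E[\|w\|^2;w=w']\le2n\{1+\min(a,a')\}$ and $64n/\gamma^2=p/16$. □

### A.2. Measures with matching moments

Write $m_k(\nu)=\int x^kd\nu$. Every finitely supported probability measure on $[0,\kappa]$ arises as in (3), with $\|\theta\|^2=L$, once $p$ is large. Indeed, give $A$ one eigenvalue $\lambda x$ for each atom $x$, and give $\theta$ the coordinate $\sqrt{L\nu(\{x\})}$ along its eigenvector. Set all other eigenvalues and coordinates to zero.

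**Lemma 4.** *(a) If $\nu,\nu'\in\mathcal M_r$, then*

$$|\nu(\{0\})-\nu'(\{0\})|\le4^r\max_{k\le2r}|m_k(\nu)-m_k(\nu')|.$$

*(b) For each $K\ge0$ there are $\nu^+,\nu^-\in\mathcal M_{\lceil(K+1)/2\rceil}$ with equal moments up to order $K$, such that $\nu^+(\{0\})=2c_K$ and $\nu^-(\{0\})=0$.*

*(c) For fixed $r$ there are $\delta_0,C>0$ and measures $\nu_\delta\in\mathcal M_r$, $0\le\delta\le\delta_0$, with $\nu_\delta(\{0\})=1/2+\delta$. Their moments up to order $2r-1$ do not depend on $\delta$, and $|m_k(\nu_\delta)-m_k(\nu_0)|\le C\delta(2\kappa)^k$ for every $k$.*

*Proof.* (a) Integrate $\prod_j(1-x/x_j)$ against $\nu-\nu'$, where $x_j$ runs over the nonzero atoms of both measures. The integral is $\nu(\{0\})-\nu'(\{0\})$. The polynomial has degree at most $2r$. Since $x_j\ge1$, the absolute values of its coefficients sum to at most $4^r$.

(b) For $K=0$, take the point masses at $0$ and $1$. For $K\ge1$, let

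$$x_j=\frac{\kappa+1}2-\frac{\kappa-1}2\cos\frac{j\pi}K,\qquad j=0,\dots,K,$$

and let $\ell_j$ be the Lagrange polynomials for these nodes. Consider the signed measure with mass $1$ at $0$ and mass $-\ell_j(0)$ at $x_j$. It annihilates all polynomials of degree at most $K$.

The sign of $\ell_j(0)$ is $(-1)^j$, and $P_K(x_j)/c_K=(-1)^j$. Interpolating $P_K/c_K$ at zero therefore gives $1+\sum_j|\ell_j(0)|=1/c_K$. So the positive and negative parts of the signed measure each have mass $1/(2c_K)$. Each has at most $\lceil(K+1)/2\rceil$ nonzero atoms, because the signs alternate. Normalizing them gives $\nu^+$ and $\nu^-$.

(c) Choose distinct $x_1,\dots,x_r\in(1,\kappa)$ and weights $\pi_j=1/(2r)$. Consider the map

$$(\pi,x)\mapsto\Big(\sum_j\pi_jx_j^k\Big)_{k=0}^{2r-1}.$$

Its Jacobian is nonsingular at this point. Otherwise a nonzero polynomial of degree at most $2r-1$ would have $r$ double roots.

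By the inverse function theorem, we can decrease the coordinate $k=0$ by $\delta$ and keep the others fixed, while moving $(\pi,x)$ by $O(\delta)$. Put the remaining mass at zero. The $k$th moment changes by at most $C\delta(k+1)\kappa^k\le C\delta(2\kappa)^k$. □

### A.3. Proofs of the main results

**Proof of Proposition 1.** Put $H=\lambda^2+p/n=\lambda^2(1+h^{-2})$, $s=1+\kappa\lambda$ and $t=\mathrm{tr}\Sigma^2$. Since $r\le n$,

$$\|\Sigma\|\le s,\qquad t\le2p+2r\kappa^2\lambda^2\le CnH.$$

For $\zeta=|\hat\sigma^2-\sigma^2|/\lambda$ we have

$$\mathrm E\zeta\le\frac{r\kappa}p+\frac{\sqrt{2t/N}}{p\lambda}\le C\Big(\frac rp+\frac1{ph}\Big).\tag{13}$$

Condition on $S_{(0)}$ and suppose that $\zeta\le1$. The matrix $\bar A=\Sigma-\hat\sigma^2I$ commutes with $\Sigma$, and $\|\bar A\|\le(\kappa+1)\lambda$. Let $x_0=Y_-$ and $x_j=(S_{(j)}-\hat\sigma^2I)x_{j-1}$, so that $\mathrm Ex_j=\bar A^j\theta$. For a fixed vector $x$,

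$$\mathrm{Cov}(S_{(j)}x)=\frac{(x^T\Sigma x)\Sigma+\Sigma xx^T\Sigma}N\preceq\frac2N(x^T\Sigma x)\Sigma.$$

By independence of the blocks, $\mathrm{Cov}(x_j)\preceq v_j\Sigma$, where $v_0=2$ and

$$v_j=\|\bar A\|^2v_{j-1}+\frac2N\Big(s\|\bar A\|^{2j-2}\|\theta\|^2+t\,v_{j-1}\Big).$$

Induction gives $v_k\le CH^k\{1+s\|\theta\|^2/(nH)\}$ for $k\le K$. Since $\hat M_k=Y_+^Tx_k$ and $t\le CnH$,

$$\begin{aligned}\mathrm{Var}(\hat M_k\mid S_{(0)})&=\theta^T\mathrm{Cov}(x_k)\theta+2\mathrm E\,x_k^T\Sigma x_k\\&\le v_k(s\|\theta\|^2+2t)+2s\|\bar A\|^{2k}\|\theta\|^2\\&\le CH^k\Big(s\|\theta\|^2+t+\frac{s^2\|\theta\|^4}{nH}\Big).\end{aligned}\tag{14}$$

Thus $Z_k=\hat M_k/(\lambda^k\|\theta\|^2)$ has conditional standard deviation at most $C(1+h^{-K})\eta$. Its conditional bias as an estimator of $m_k$ is at most $\|\bar A^k-A^k\|/\lambda^k\le C\zeta$.

We have $\hat m_k=Z_k/Z_0$, $m_0=1$ and $m_k\le\kappa^k$. Treating the cases $|Z_0-1|\le1/2$ and $|Z_0-1|>1/2$ separately gives

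$$\min\Big\{1,\max_{k\le K}|\hat m_k-m_k|\Big\}\le C\sum_{k=0}^K|Z_k-m_k|.$$

As $\Pr(\zeta>1)\le\mathrm E\zeta$, the left side has expectation at most $C\{\mathrm E\zeta+(1+h^{-K})\eta\}$.

It remains to absorb the term $1/(ph)$ in (13). If $h\ge1$, it is at most $r/p$. If $h\le1$, then $\eta\ge(2p)^{-1/2}$, and it is at most $Ch^{-K}\eta$. Finally, $h\le1$ implies $r\lambda^2\le p$, which gives $\eta^2\le2\varepsilon^2$. □

**Proof of Theorem 1.** The grand mean supplies one more centered column, so $\bar P_{\theta,A}$ is equivalent to $Q_{n+1,p}(\theta,A)$. Since $\gamma\lambda=32h$, condition (6) gives

$$\|G_{\theta,A}-G_{\theta',A'}\|_\gamma=o(L\varepsilon).\tag{15}$$

Put $\omega=(1+\lambda)/\sqrt p=p^{-1/2}+hn^{-1/2}$.

We generate both data sets by alternating length steps and row steps, coupled as in Lemmas 2 and 3. A length step followed by a row step is a round. Let $(\theta_j,A_j)$ and $(\theta_j',A_j')$ be the parameters after $j$ rounds. Let $\mathcal E_j$ be the event that all records made so far agree. The steps continue after a disagreement, so each sequence has its correct marginal law. Define

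$$d_j=\frac1{\sqrt p}\mathrm E\big[\|G_{\theta_j,A_j}-G_{\theta_j',A_j'}\|_\gamma;\mathcal E_j\big],\qquad L_j=\mathrm E\big(\|\theta_j\|^2+\|\theta_j'\|^2\big).$$

*Step 1: the start.* We arrange that

$$\Pr(\mathcal E_0^c)\to0,\qquad d_0\to0,\qquad(1+\lambda)L_0/p\to0.\tag{16}$$

By passing to subsequences, we may assume that $(1+\lambda)L/p$ either tends to zero or is bounded away from zero.

In the first case, start from the given parameters, with $\mathcal E_0$ the whole space. Here $L\varepsilon\sim\sqrt p$, so (15) gives (16).

In the second case, $\varepsilon=O(\omega)$. A draw from $Q_{n+1,p}(\theta,A)$ can be obtained from a draw from $D_{n+2,p}(\theta/\sqrt L,A)$: add $\sqrt L\,e_1$ to the first column and apply a Haar rotation. This rule is the same for both parameters. We therefore begin with one row step, and take its output as the parameters with index $0$.

In that step $1+\max(a,a')=1+\lambda\max(m_1,m_1')$, which is at least a constant multiple of $1+\lambda$. By (15), the number $\delta$ in Lemma 3 is $o\{\omega/(1+\lambda)\}=o(p^{-1/2})$. Lemma 3 gives the first two parts of (16). It also gives $L_0\le4n\kappa^2\lambda^2/(1+\kappa\lambda)$, so $(1+\lambda)L_0/p\le4\kappa^2h^2\to0$.

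*Step 2: the contraction.* Run $J=\lceil\log\min(n,p)\rceil$ rounds. The dimension and the number of columns stay in the ranges required in Section A.1, and $J\omega\to0$. Put

$$\alpha_j=\{(1+\lambda)L_j/p\}^{1/2}+\omega.$$

Apply Lemmas 2 and 3 conditionally on the past, and use Jensen's inequality for $\Xi$. This gives

$$d_{j+1}\le\tfrac14d_j+C\alpha_j,\qquad\Pr(\mathcal E_j\setminus\mathcal E_{j+1})\le C(d_j+\alpha_j),\tag{17}$$

$$L_{j+1}\le C_1h^2(L_j+1+\lambda),\tag{18}$$

with constants that do not depend on $j$.

Eventually $C_1h^2\le1/4$, and then (18) implies $L_j\le(C_1h^2)^jL_0+1+\lambda$. Therefore

$$\sum_{j<J}\alpha_j\le2\{(1+\lambda)L_0/p\}^{1/2}+2J\omega\to0.$$

Summing (17) and using (16), we obtain

$$\Pr(\mathcal E_J^c)\le\Pr(\mathcal E_0^c)+C\Big(d_0+\sum_{j<J}\alpha_j\Big)\to0.$$

*Step 3: the remainder.* Eventually $h\le1$ and, by (16), $L_0/\sqrt p\le1/\omega$. The formula for $\omega$ shows that $h^2/\omega\le\sqrt{\min(n,p)}$. Hence

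$$\frac{L_J}{\sqrt p}\le C_14^{1-J}\sqrt{\min(n,p)}+\omega\to0.$$

By Lemma 1, the conditional laws of both remaining matrices approach the same standard normal law in mean total variation. We can therefore couple the two matrices to agree with probability tending to one.

When they agree and $\mathcal E_J$ occurs, we rebuild the two data sets with the same auxiliary rotations and obtain identical results. This proves the theorem. □

**Proof of Theorem 2.** (a) The case $K=0$ is immediate. For $K\ge1$, (5) gives $P_K(0)=1-c_K$ and $|P_K|\le c_K$ on $[1,\kappa]$. Hence $|\int P_Kd\nu-\rho|\le c_K$, and

$$|\hat\rho_K-\rho|\le c_K+C\min\Big\{1,\max_{k\le K}|\hat m_k-m_k|\Big\}.$$

By Proposition 1, the last term has expectation $O(r/p+\varepsilon h^{-K})=o(1)$, uniformly on $\Theta$.

(b) Realize the measures $\nu^\pm$ of Lemma 4(b) with $\|\theta\|^2=L$ and $\sigma^2=1$. Their ranks are at most the fixed number $\lceil(K+1)/2\rceil\le r$, so all their rotations belong to $\Theta$. We have $m_1(\nu^-)\ge1$. The sum in (6) is at most

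$$\sum_{k>K}(32\kappa h)^k=O(h^{K+1})=o(\varepsilon).$$

The two values of $\rho$ differ by $2c_K$. Theorem 1 and (8) complete the proof. □

**Proof of Theorem 3.** By Lemma 4(a) and the definition of $\hat\nu$,

$$|\tilde\rho-\rho|\le\min\Big\{1,\ 2\cdot4^r\max_{k\le2r}|\hat m_k-m_k|\Big\}.$$

Since $r/p=O(\varepsilon)$, Proposition 1 gives the upper bound.

Suppose that the lower bound fails. Along a subsequence we can then choose $\delta>0$ such that $\mathcal R=o(\delta)$ and $\delta=o(\min\{1,\varepsilon h^{-2r}\})$. Take $\nu_0$ and $\nu_\delta$ from Lemma 4(c). We have $m_1(\nu_0)\ge1/2$, and the sum in (6) is at most

$$C\delta\sum_{k\ge2r}(64\kappa h)^k=O(\delta h^{2r})=o(\varepsilon).$$

Theorem 1 and (8) give $\mathcal R\ge\{1/2-o(1)\}\delta$, a contradiction. □

**Proof of Theorem 4.** By passing to subsequences, it suffices to consider two cases.

If $h\to0$, the second condition in (7) forces $\varepsilon\to0$, and this implies the first condition. The assertion follows from Theorem 3.

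Now let $h$ be bounded away from zero. Then

$$\varepsilon h^{-2r}=O\big(\sqrt p/L+p^{-1/2}+n^{-1/2}\big),$$

so the first condition in (7) implies the second. It also implies $\eta\to0$, because $(1+\lambda)^2/(p+n\lambda^2)\le2/p+2/n$. Proposition 1 and Lemma 4(a) show that $\tilde\rho$ is uniformly consistent.

For necessity, take $\Sigma=I+\lambda e_1e_1^T$ and $n_1\mu_1+n_2\mu_2=0$. If the first condition fails, one of the following holds along a subsequence.

- $L=O(\lambda)$. Compare $\theta=\sqrt L\,e_2$ with $\theta=\sqrt L(e_1+e_2)$. The likelihood ratio has second moment $\exp\{L/(1+\lambda)\}$.
- $L=O(\sqrt p)$. Compare $\theta=\sqrt L\,e_1$ with $\theta=\sqrt L(e_1+v)$, where $v$ is a uniform unit vector orthogonal to $e_1$. The likelihood ratio has second moment at most $\exp\{L^2/(2p-2)\}$.

In each case the second moment is bounded, so the total variation distance stays away from one. The values of $\rho$ differ by $1/2$, and (8) shows that $\mathcal R\not\to0$. □

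**Proof of Theorem 5.** We use a classical theorem of Chebyshev (see Achieser, 1956). For $a>1$, the error of best uniform approximation to $1/(a-x)$ on $[-1,1]$ by polynomials of degree at most $K$ is

$$\frac{(a-\sqrt{a^2-1})^K}{a^2-1}.$$

The error of the best polynomial attains this magnitude with alternating signs at $K+2$ points. After an affine change of variable, the best approximation $P(x)=\sum_{k\le K}a_kx^k$ to $1/(1+x)$ on $[0,\kappa-1]$ has error $E_K=(\kappa-1)q^K/(2\kappa)$.

Put $A=\Sigma-I$ and $\lambda=1$, and replace $\hat\sigma^2$ by $1$ in (4). The estimator $\tau\sum_ka_k\hat M_k$ has mean $(\mu_1-\mu_2)^TP(A)(\mu_1-\mu_2)$, so its bias is at most $E_K$.

The derivation of (14) used the rank only to obtain $\mathrm{tr}\Sigma^2\le CnH$. That bound holds here because $\mathrm{tr}\Sigma^2\le\kappa^2p$. Since $\tau\asymp1/n$, $\|\theta\|^2\le1/\tau$ and $n=o(p)$, (14) gives

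$$\tau^2\mathrm{Var}(\hat M_k)\le Cp^{k+1}/n^{k+2}\to0,\qquad k\le K.$$

This proves the upper bound.

For the lower bound, let $x_0<\dots<x_{K+1}$ be the alternation points. The masses $1/\prod_{i\ne j}(x_j-x_i)$ at the points $x_j$ alternate in sign and annihilate all polynomials of degree at most $K$. Their normalized positive and negative parts $\nu,\nu'$ have equal moments up to order $K$, and

$$\Big|\int\frac{d(\nu-\nu')}{1+x}\Big|=\Big|\int\Big\{\frac1{1+x}-P(x)\Big\}d(\nu-\nu')\Big|=2E_K.$$

Realize these measures with $L=1/\tau$. Then $\|\mu_1-\mu_2\|=1$, the ranks are at most $K+2$, and the two values of $\Delta$ differ by $2E_K$. The measures are fixed and distinct, so $\max(m_1,m_1')$ is a positive constant. Finally, $h=\sqrt{n/p}\to0$ and

$$h^{K+1}/\varepsilon\le C(n^{K+3}/p^{K+2})^{1/2}\to0.$$

Thus (6) holds, and Theorem 1 and (8) give the lower bound $E_K-o(1)$. □

**Proof of Proposition 2.** The constant estimator $1/2$ has risk at most $1/2$. Conversely, fix means with $\theta=\sqrt L\,e_2$, and take

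$$\Sigma_1=I+\lambda e_1e_1^T,\qquad\Sigma_2=I+\lambda v_tv_t^T,\qquad v_t=e_1\cos t+e_2\sin t.$$

Then $\rho=1$ at $t=0$, while $\rho=0$ for $0<t<\pi$. As $t\to0$, the law of the data converges in total variation to its law at $t=0$. Apply (8) and let $t\to0$. □

## References

Achieser NI. Theory of approximation. Ungar, New York, 1956.

Aoshima M, Yata K. Two-sample tests for high-dimension, strongly spiked eigenvalue models. Statist Sinica 2018;28:43–62.

Bai Z, Saranadasa H. Effect of high dimension: by an example of a two sample problem. Statist Sinica 1996;6:311–29.

Baik J, Ben Arous G, Péché S. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. Ann Probab 2005;33:1643–97.

Bloemendal A, Knowles A, Yau HT, Yin J. On the principal components of sample covariance matrices. Probab Theory Related Fields 2016;164:459–552.

Cai TT, Low MG. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann Statist 2011;39:1012–41.

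Chen SX, Qin YL. A two-sample test for high-dimensional data with applications to gene-set testing. Ann Statist 2010;38:808–35.

Dumitriu I, Edelman A. Matrix models for beta ensembles. J Math Phys 2002;43:5830–47.

Hachem W, Loubaton P, Mestre X, Najim J, Vallet P. A subspace estimator for fixed rank perturbations of large random matrices. J Multivariate Anal 2013;114:427–47.

Hong S, Li W, Pan G. High-dimensional precision matrix quadratic forms: estimation framework for $p>n$. 2026; arXiv:2601.03815.

Kong W, Valiant G. Estimating learnability in the sublinear data regime. Advances in Neural Information Processing Systems 31, 2018; arXiv:1805.01626.

Lepski O, Nemirovski A, Spokoiny V. On estimation of the $L_r$ norm of a regression function. Probab Theory Related Fields 1999;113:221–53.

Mestre X. Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. IEEE Trans Inform Theory 2008;54:5113–29.

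Onatski A, Moreira MJ, Hallin M. Asymptotic power of sphericity tests for high-dimensional data. Ann Statist 2013;41:1204–31.

Paul D. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. Statist Sinica 2007;17:1617–42.

Silverstein JW. The smallest eigenvalue of a large dimensional Wishart matrix. Ann Probab 1985;13:1364–8.

Wang P. When does covariance adjustment cost power in high-dimensional two-sample mean tests? 2026; arXiv:2612.45183.

Wang R, Xu X. High-dimensional two-sample test under spiked covariance. Manuscript, Beijing Institute of Technology.

Wang R, Xu X. On two-sample mean tests under spiked covariances. J Multivariate Anal 2018;167:225–49.

Wu Y, Yang P. Optimal estimation of Gaussian mixtures via denoised method of moments. Ann Statist 2020;48:1981–2007.

Xi H, Yang F, Yin J. Convergence of eigenvector empirical spectral distribution of sample covariance matrices. Ann Statist 2020;48:953–82.
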